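\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm, geometry, enumerate}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\erf}{erf}

\title{Optimal sensitivity to fixed-step Pigou-Dalton transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Gini index of Dubey and Laguzzi is a social welfare function on infinite utility streams with finitely many utility levels. It satisfies anonymity and the fixed-step asymptotic Pigou-Dalton principle. We ask what fraction of its range a bounded function with these properties can be guaranteed to gain when at least a share $\delta\in(0,1)$ of the generations take part in transfers. On $M\geq4$ equally spaced levels we compute this sensitivity exactly for the extended Gini index. For fixed $\delta$ and $M\to\infty$ it is asymptotic to $6\delta^2/M^2$, whereas the best possible sensitivity is asymptotic to $16\beta^2/M^2$, where $\sqrt{\pi}\,\beta e^{\beta^2}\erf\beta=\delta/(1-\delta)$. Over all sets of $M$ levels, the best possible sensitivity has worst case of order $\varphi^{-M/2}$, where $\varphi$ is the golden ratio. These results allow transfers of every step. For a single step $h\geq 2$ and $\delta\leq 2\lfloor h/2\rfloor/h$, the worst case is a power of $M$, and we find its exponent.

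\noindent \emph{Keywords:} \texttt{Anonymity,}\; \texttt{Extended Gini index,}\; \texttt{Fibonacci numbers,}\; \texttt{Pigou-Dalton transfer principle,}\; \texttt{Social welfare function,}\; \texttt{Stefan problem.}

\noindent \emph{Journal of Economic Literature} Classification Numbers: \texttt{C65,} \texttt{D63,}\; \texttt{D71.}
\end{abstract}

\section{Introduction}\label{s1}

A measure of inequality is expected to register transfers from the rich to the poor, a requirement which goes back to \citet{pigou1912} and \citet{dalton1920}. \citet{dubey2021} carried the Gini index over to infinite utility streams and showed that it meets a version of this requirement when there are finitely many utility levels. In this paper we determine how strongly their index responds to transfers, and how far any other index could improve on it.

Two equity axioms are involved. Anonymity asks that exchanging the utilities of two generations leave social welfare unchanged. The fixed-step asymptotic Pigou-Dalton principle concerns infinitely many simultaneous transfers. Time is cut into blocks of equal length, and each transfer takes place inside a block. If the participating generations have positive density, welfare must rise.

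Earlier work on such axioms asks whether a social welfare function exists. \citet{petri2019} and \citet{dlr2021} do so for Pareto conditions based on density, and \citet{dubey2020} for infinitely many transfers between arbitrary generations. Existence does not tell us whether a redistribution among half of all generations moves the index by a noticeable amount. The only estimate of this kind known to us is in the proof of \citet[Proposition 1]{dubey2021}. It asserts that, on the levels $\{1,\dots,M\}$, transfers on a set of density $\delta$ raise their index by at least $\frac25\delta^2$.

We define the \emph{sensitivity} of a bounded index as the smallest gain produced by transfers of density at least $\delta$, divided by the range of the index. Our results are as follows, with $\delta\in(0,1)$ held fixed in the asymptotic statements.

\begin{enumerate}[(i)]
\item On $\{1,\dots,M\}$, $M\geq4$, the smallest gain of the extended Gini index is $3\delta^2/(M-1)$ if $M\equiv1\pmod 3$, and $3\delta^2/(M-2)$ otherwise (Proposition \ref{P1}). Thus the constant $\frac25$ is valid exactly for $M\leq9$, although the existence result it was used for remains true. The sensitivity of the index is asymptotic to $6\delta^2/M^2$.

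\item On the same levels, the best sensitivity compatible with the two axioms is asymptotic to $16\beta^2/M^2$ (Proposition \ref{P2}). Here $\beta=\beta(\delta)$ solves the equation which locates the melting front in the classical Stefan problem. At $\delta=\frac12$ and large $M$, the extended Gini index can be improved by a factor of about $4.1$, and by no more.

\item There are sets of $M$ levels on which \emph{every} bounded index obeying the transfer principle has sensitivity $O(\varphi^{-M/2})$, where $\varphi=(1+\sqrt5)/2$. This is the worst case, and we find its leading constant (Proposition \ref{P3}).

\item The first three results allow all block lengths. If a single length $h\geq2$ is prescribed and $\delta\leq2\lfloor h/2\rfloor/h$, the worst case has order $M^{-\gamma}$, where $\gamma=\lfloor h/2\rfloor-\lceil\delta h/2\rceil+1$ (Proposition \ref{P4}).
\end{enumerate}
The upper bounds on sensitivity in (ii)--(iv) assume no continuity, measurability or functional form, and they do not use anonymity.

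The closest earlier work to (ii) is in probability. \citet{florescu2015} study a diffusion in which the outermost part of the mass is frozen, and identify its scaling limit on the assumption that the limit exists. Our extremal example follows that profile, which comes from Neumann's solution of the Stefan problem \citep[see][]{crank1984}. What we prove is that Pigou-Dalton transfers can follow the profile and that asymptotically no other schedule of transfers lasts longer.%
\footnote{A Stefan problem also governs a different control problem, for the drift of Brownian particles, solved by \citet{tang2018}.}
Regarding (iii), weights which are powers of two have been used for equity-improving changes by \citet{gravel2021} and in \citet[proof of Proposition 1]{dubey2026}. The latter weights guarantee a sensitivity of order $2^{-M}$. We replace the base $2$ by $\sqrt\varphi\approx1.272$ and show that it cannot be lowered further.%
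\footnote{Golden ratio weights as an obstruction to long sequences of moves are familiar from Conway's analysis of the solitaire army \citep{bcg1982}. \citet{creedy2022} use Fibonacci-type sequences for a different purpose, to build relatives of the Gini index.}

Section \ref{s2} fixes the notation. Section \ref{s3} defines sensitivity and reduces it to a counting problem. Equally spaced levels are treated in section \ref{s4} and arbitrary finite domains in section \ref{s5}. Section \ref{s6} closes with two open questions.

\section{Preliminaries}\label{s2}

\subsection{Notations and definitions}
Throughout, $\N=\{1,2,\dots\}$, $Y\subset\R$ is a finite set of utility levels, and $X=Y^{\N}$. A \emph{social welfare function} (SWF) is a map $W:X\to\R$. For a bounded real function $f$ we put $\osc f=\sup f-\inf f$, and for $z\in\R$ we put $z_+=\max\{z,0\}$. The \emph{density} of $S\subseteq\N$ is $\lim_n|S\cap[1,n]|/n$ when the limit exists. The \emph{lower density} is the corresponding lower limit.

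A \emph{pairing function} is an involution $\alpha$ of a subset $\dom(\alpha)$ of $\N$. It has \emph{step} $h$ if, for each $i\in\dom(\alpha)$, the generations $i$ and $\alpha(i)$ lie in the same \emph{block} $((n-1)h,nh]$.

A \emph{transfer} in $Y$ is a quadruple $\tau=(a,b,c,d)\in Y^4$ with $a<b<c<d$ and $a+d=b+c$. It takes two generations from the utilities $a,d$ to the utilities $b,c$. Its \emph{size} is $b-a$. We consider only domains $Y$ which admit a transfer. For a function $f$ on $Y$ we write
\[
\partial f(\tau)=f(a)+f(d)-f(b)-f(c).
\]

\begin{definition}
A pair $(x,y)\in X^2$ is a \emph{round of step $h$} if there is a pairing function $\alpha$ of step $h$ such that $\dom(\alpha)$ has positive density, $x_i=y_i$ for $i\notin\dom(\alpha)$, and on each pair $\{i,\alpha(i)\}$ the stream $y$ arises from $x$ by a transfer. The members of $\dom(\alpha)$ are the \emph{movers}, their density is the \emph{share} of the round, and $y$ is its \emph{outcome}.
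\end{definition}

\subsection{Equity axioms}

\begin{definition}
(Anonymity, AN): $W(x)=W(y)$ whenever $y$ is obtained from $x$ by exchanging two coordinates.
\end{definition}

\begin{definition}
(Fixed-step asymptotic Pigou-Dalton, s-APD): $W(x)<W(y)$ for every round $(x,y)$ of any step. If this is required only for rounds of a given step $h$, we call the axiom $h$-APD.
\end{definition}

The \emph{extended Gini index} is the SWF
\[
G(x)=-\liminf_{n\to\infty}\Delta_n(x),\qquad \Delta_n(x)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n|x_i-x_j|.
\]
\citet{dubey2021} fix a step $h$ and let $n$ run through its multiples. Since $\Delta_{n+1}-\Delta_n=O(1/n)$, the resulting function does not depend on $h$. For this reason we take s-APD as the main axiom, and return to $h$-APD in Proposition \ref{P4}.

\section{Sensitivity to transfers}\label{s3}

Fix $\delta\in(0,1]$ and call a round \emph{large} if its share is at least $\delta$.

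\begin{definition}
The \emph{sensitivity} of a bounded SWF $W$ satisfying s-APD is
\[
\sigma(W,\delta)=\inf\left\{\frac{W(y)-W(x)}{\osc W}:\ (x,y)\text{ is a large round}\right\}.
\]
The \emph{optimal sensitivity} $\sigma_Y(\delta)$ is the supremum of $\sigma(W,\delta)$ over all bounded SWFs on $Y^\N$ satisfying AN and s-APD.
\end{definition}

A \emph{chain} is a finite sequence of streams in which every two consecutive terms form a round. Let $L_Y(\delta)$ be the supremum of the number of large rounds in a chain. Using only rounds of step $h$ and the axiom $h$-APD, we define $\sigma^h_Y(\delta)$ and $L^h_Y(\delta)$ in the same way. In this case we assume $\delta\leq2\lfloor h/2\rfloor/h$, which is the condition for a large round of step $h$ to exist.

We will construct chains from finite populations. Suppose that $n$ persons undergo finitely many stages, each consisting of one or more transfers on disjoint pairs. Repeating the population periodically gives a chain of step $n$, in which a stage with $k$ transfers becomes a round of share $2k/n$. To describe such a process it is enough to record the number of persons at each level.

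Call $f:Y\to\R$ \emph{admissible} if $\partial f(\tau)\geq2$ for all transfers $\tau$ in $Y$. A large multiple of $u\mapsto u^2$ is admissible. For admissible $f$, the additive index
\[
W_f(x)=-\liminf_{n\to\infty}\frac1n\sum_{i=1}^nf(x_i)
\]
satisfies AN and $\osc W_f=\osc f$. Each transfer has two movers and lowers the sum by at least $2$, so every round raises $W_f$ by at least its share. In particular,
\begin{equation}\label{eq:add}
L_Y(\delta)\leq\frac{\osc f}{\delta}<\infty.
\end{equation}

The next lemma uses the standard device of ranking the elements of an ordered set by the longest chain below them.

\begin{lemma}\label{L1}
We have $\sigma_Y(\delta)=1/L_Y(\delta)$ and $\sigma^h_Y(\delta)=1/L^h_Y(\delta)$.
\end{lemma}

\begin{proof}
Let $L=L_Y(\delta)$. A bounded SWF satisfying s-APD increases along every chain. On a chain with $L$ large rounds, one of these rounds must therefore raise it by at most $(\osc W)/L$. Hence $\sigma(W,\delta)\leq1/L$.

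Conversely, let $\rho(x)\in\{0,\dots,L\}$ be the greatest number of large rounds in a chain ending at $x$. No round lowers $\rho$, and a large round raises it by at least $1$. Suppose that $x'$ differs from $x$ in finitely many coordinates. Given a chain ending at $x$, take a common multiple $n$ of its steps beyond these coordinates. Overwrite the first $n$ coordinates of all its streams with those of $x'$. The result is a chain ending at $x'$ with the same steps and shares. By symmetry $\rho(x')=\rho(x)$, so $\rho$ satisfies AN.

For admissible $f$ and $\eta>0$, the SWF $\rho+\eta W_f$ satisfies AN and s-APD. Its sensitivity is at least $1/(L+\eta\osc f)$, and we let $\eta\to0$. The same argument applies to a single step $h$.
\end{proof}

\section{Equally spaced utility levels}\label{s4}

In this section $Y=\{1,\dots,M\}$ with $M\geq4$.

\subsection{The extended Gini index}

\begin{proposition}\label{P1}
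Let $M^*=M-1$ if $M\equiv1\pmod3$, and $M^*=M-2$ otherwise. Every round $(x,y)$ of share $s$ satisfies
\[
G(y)-G(x)\geq\frac{3s^2}{M^*},
\]
and for each $s\in(0,1]$ some round attains equality. Consequently
\[
\sigma(G,\delta)=\frac{6\delta^2}{(M-1)M^*}.
\]
\end{proposition}

\begin{proof}
Let $n$ be a multiple of the step. The first $n$ generations split into pairs of movers and single non-movers, and we split $n^2(\Delta_n(x)-\Delta_n(y))$ accordingly. Two non-movers contribute $0$. A non-mover at level $z$ and a pair contribute a non-negative amount, because $u\mapsto|u-z|$ is convex. This amount is $0$ if $z=1$.

Now take two pairs in a given order, possibly equal, with transfers $\tau=(a,b,c,d)$ and $\tau'=(a',b',c',d')$ of sizes $\e,\e'$. Let $r=(d-a)/2$ and $r'=(d'-a')/2$, and let $\xi$ be the distance between the midpoints of $[a,d]$ and $[a',d']$. Before the round, the four distances between the two pairs add up to
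\[
C(r,r')=\sum_{\pm,\pm}|\xi\pm r\pm r'|=2\max\{\xi,r+r'\}+2\max\{\xi,|r-r'|\}.
\]
So the two pairs contribute $K(\tau,\tau')=C(r,r')-C(r-\e,r'-\e')$. The function $C$ is even and convex in each argument, hence non-decreasing in each on $[0,\infty)$. For $0<\eta\leq\min\{\e,\e'\}$ it follows that
\begin{equation}\label{eq:K}
K(\tau,\tau')\geq C(r,r')-C(r-\eta,r'-\eta)=2\min\{2\eta,(r+r'-\xi)_+\}.
\end{equation}
We may take $\eta=1$. Moreover $r+r'-\xi=\min\{d-a',d'-a\}\geq3-|a-a'|$. Thus
\[
K(\tau,\tau')\geq2k(a-a'),\qquad\text{where } k(i)=\min\{2,(3-|i|)_+\}.
\]
Equality holds when both transfers are \emph{elementary}, that is, of the form $(i,i+1,i+2,i+3)$.

For $1\leq i\leq M-3$, let $p_i$ count the transfers with $a=i$ among the first $n$ generations. Put $P=\sum_ip_i$ and $Q(p)=\sum_{i,j}k(i-j)p_ip_j$. We have shown that $n^2(\Delta_n(x)-\Delta_n(y))\geq2Q(p)$. We claim that every non-negative vector $p$ satisfies
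\begin{equation}\label{eq:Q}
Q(p)\geq\frac{6P^2}{M^*}.
\end{equation}
Since $2P/n\to s$, the claim gives the inequality in the proposition.

To prove (\ref{eq:Q}) we shift weight as in \citet{motzkin1965}. As $k(0)=k(1)$, the form $Q$ changes affinely when weight is moved between $i$ and $i+1$. If both carry positive weight, we can therefore put all of it on one of them without increasing $Q$. This reduces the support, so we may assume that the support contains no two consecutive integers. It then splits into maximal runs $i,i+2,\dots,i+2j-2$. Different runs are at distance at least $3$, so $Q$ is the sum of their separate contributions.

A run with weights $\omega_1,\dots,\omega_j$ and total weight $P'$ contributes
\[
\omega_1^2+(\omega_1+\omega_2)^2+\dots+(\omega_{j-1}+\omega_j)^2+\omega_j^2.
\]
This equals $2P'^2$ if $j=1$, and is at least $\frac32P'^2$ if $j=2$. For $j\geq3$ the Cauchy-Schwarz inequality bounds it below by $4P'^2/(j+1)\geq3P'^2/j$. In all cases it is at least $6P'^2/l$, where $l=3$ for $j=1$ and $l=2j$ for $j\geq2$. Applying Cauchy-Schwarz across the runs gives $Q(p)\geq6P^2/\sum l$.

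The intervals $[i,i+2j+1]$ attached to the runs lie in $[1,M]$ and have disjoint interiors. Hence $\sum(2j+1)\leq M-1$. If some run has $j\geq2$, then $\sum l\leq M-2$. Otherwise $\sum l$ is a multiple of $3$ not exceeding $M-1$. Either way $\sum l\leq M^*$, which proves (\ref{eq:Q}).

Equality holds in (\ref{eq:Q}) for the following vectors, whose unlisted entries are $0$.
\begin{itemize}
\item If $3\nmid M$, let $p_i=1$ for $i=1,4,\dots,M^*-2$. Then $P=M^*/3$ and $Q=2P$.
\item If $3\mid M$, let $p_{M-5}=p_{M-3}=2$, and $p_i=3$ for all $i\leq M-8$ with $i\equiv1\pmod 3$. Then $P=M-2$ and $Q=6P$.
\end{itemize}
Take blocks of length $2P$. In each block from a set of density $s$, carry out $p_i$ elementary transfers starting at $i$, for every $i$. Fill the other blocks with the level $1$. All the estimates above are then equalities, so $G(y)-G(x)=3s^2/M^*$.

Finally, $\Delta_n=2\int_1^MF(1-F)\leq(M-1)/2$, where $F$ is the distribution function of the first $n$ utilities. A constant stream and the stream $(1,M,1,M,\dots)$ show that $\osc G=(M-1)/2$. The formula for $\sigma(G,\delta)$ follows.
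\end{proof}

\begin{remark}
We have $3/M^*\geq\frac25$ exactly when $M\leq9$. For $M=10$, let $x$ repeat the block $(1,4,4,7,7,10)$ and let $y$ repeat $(2,3,5,6,8,9)$. Every generation moves, but $G(y)-G(x)=(114-102)/36=\frac13$.

The conclusion of \citet{dubey2021} that $G$ satisfies s-APD still holds on every finite domain. Let $\e_0$ be the least size of a transfer and $D$ the diameter of the domain. Let $J_\tau$ be the interval of length $2\e$ with the same midpoint as $[a,d]$. By (\ref{eq:K}) with $\eta=\min\{\e,\e'\}$, the number $K(\tau,\tau')$ is at least twice the length of $J_\tau\cap J_{\tau'}$. Hence $\sum K(\tau,\tau')\geq2\int(\sum_\tau\mathbf 1_{J_\tau})^2\geq2(2P\e_0)^2/D$, and so $G(y)-G(x)\geq2\e_0^2s^2/D$.
\end{remark}

\subsection{The best possible index}

Recall that $\erf z=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du$. For $\delta\in(0,1)$, let $\beta=\beta(\delta)$ be the positive solution of
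\begin{equation}\label{eq:beta}
\sqrt\pi\,\beta\,e^{\beta^2}\erf\beta=\frac\delta{1-\delta}.
\end{equation}
The left side increases from $0$ to $\infty$, so $\beta$ is unique and depends continuously on $\delta$.

\begin{proposition}\label{P2}
For every fixed $\delta\in(0,1)$,
\[
\lim_{M\to\infty}M^2\,\sigma_{\{1,\dots,M\}}(\delta)=16\,\beta(\delta)^2.
\]
\end{proposition}

The idea is to read a chain backwards. In each large round a share $\delta$ of the population must then spread out, and we want to postpone the moment when it runs out of room. We show that it is asymptotically best to spread the middle of the distribution, while the rest waits at its two ends and is pushed outwards.

\begin{proof}
Put $\kappa=1/M$. Increasing affine maps preserve transfers, so we replace $Y$ by the grid
\[
\left\{\left(i-\tfrac{M+1}2\right)\kappa:\ 1\leq i\leq M\right\}\subset\left(-\tfrac12,\tfrac12\right).
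\]
By Lemma \ref{L1} we must show that $\kappa^2L_Y(\delta)\to T:=1/(16\beta^2)$. Below, $M$ is large. Constants in $O(\cdot)$ may depend on the parameters and auxiliary functions fixed in each step, but not on $M$, on the chain, or on the variables $j,u,z$.

\medskip\noindent\emph{Step 1: the continuous profile.}
For $t>0$ and $u\in\R$ let
\[
\ell(t)=2\beta\sqrt t,\qquad g(t,u)=\frac\delta{\erf\beta}\cdot\frac{e^{-u^2/(4t)}}{\sqrt{4\pi t}}.
\]
Then $\ell(T)=\frac12$. Direct computation, using (\ref{eq:beta}) for the last identity, gives
\begin{equation}\label{eq:g}
g_t=g_{uu},\qquad\int_{-\ell}^{\ell}g\,du=\delta,\qquad g_u(t,\ell)=-\ell'g(t,\ell),\qquad 2g(t,\ell)=(1-\delta)\ell'.
\end{equation}
Let $\nu_t$ be the probability measure with density $g(t,\cdot)$ on $(-\ell(t),\ell(t))$ and an atom of mass $(1-\delta)/2$ at each endpoint. For smooth $\psi$, differentiating and integrating by parts twice yields
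\[
\begin{split}
\frac d{dt}\int\psi\,d\nu_t=\int_{-\ell}^\ell\psi''g\,du
&+\big(\psi(\ell)+\psi(-\ell)\big)\big(\ell'g(t,\ell)+g_u(t,\ell)\big)\\
&+\big(\psi'(\ell)-\psi'(-\ell)\big)\Big(\frac{1-\delta}2\,\ell'-g(t,\ell)\Big).
\end{split}
\]
Both boundary terms vanish by (\ref{eq:g}). Therefore
\begin{equation}\label{eq:flow}
\frac d{dt}\int\psi\,d\nu_t=\int_{-\ell}^\ell\psi''g\,du.
\end{equation}

We also need the following smooth functions of $t>0$ and $z\in\R$:
\[
S(t,z)=1-2\int_0^zg(t,u)\,du,\qquad v(t,z)=\int_z^{\ell(t)}(u-z)S(t,u)\,du.
\]
We have $S_t=S_{zz}$, $S(t,\ell)=1-\delta$ and $v_{zz}=S$. Integration by parts and (\ref{eq:g}) give
\begin{equation}\label{eq:v}
v_t=(\ell-z)\big((1-\delta)\ell'-2g(t,\ell)\big)+S(t,z)-S(t,\ell)=v_{zz}-(1-\delta).
\end{equation}
In particular $v_t(t,0)=\delta$. Since $v(t,0)\to0$ as $t\to0$, we get $v(t,0)=\delta t$. On $[0,\ell(t)]$ we have $S>0$, so $v(t,\cdot)$ decreases strictly from $\delta t$ to $0$ there.

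\medskip\noindent\emph{Step 2: a long chain.}
We show that $\liminf\kappa^2L_Y(\delta_0)\geq T$ whenever $0<\delta_0<\delta$. Letting $\delta$ decrease to $\delta_0$ then gives the required lower bound at $\delta_0$, which is arbitrary.

Fix $0<T_0<T$, and $\eta\in(0,T_0)$ so small that $\ell(T_0)+2\eta<\frac12$ and $\delta/(1+\eta)>\delta_0$. Take a smooth probability density supported in $[-\eta,\eta]$. Let $A(t,\cdot)$ and $B(t,\cdot)$ be its convolutions with $g(t,\cdot)\mathbf 1_{[-\ell(t),\ell(t)]}$ and with $\nu_t$, respectively. On $[\eta,T_0]\times\R$ these functions are smooth and vanish for $|u|\geq\frac12-\eta$. They satisfy
\[
0\leq A\leq B,\qquad\int A\,du=\delta,\qquad\int B\,du=1,\qquad B_t=A_{uu},
\]
where the last identity follows from (\ref{eq:flow}).

Let $J=\lfloor(T_0-\eta)M^2\rfloor$ and $t_j=\eta+j\kappa^2$. For the moment we allow real numbers of persons. Start with $\mu_0(u)=B(\eta,u)+\eta$ persons at each grid point $u$. At stage $j=0,\dots,J-1$, for each grid point $u$, undo $\lambda_j(u)=A(t_j,u)/2$ copies of the transfer $(u-\kappa,u,u+\kappa,u+2\kappa)$. This transfer lies in the grid whenever $\lambda_j(u)>0$. The numbers of persons then obey
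\begin{equation}\label{eq:mu}
\mu_{j+1}(u)-\mu_j(u)=\lambda_j(u+\kappa)+\lambda_j(u-2\kappa)-\lambda_j(u)-\lambda_j(u-\kappa).
\end{equation}
By Taylor's formula the right side equals
\[
\kappa^2A_{uu}(t_j,u)+O(\kappa^3)=B(t_{j+1},u)-B(t_j,u)+O(\kappa^3).
\]
As $J=O(\kappa^{-2})$, we obtain $\mu_j(u)=B(t_j,u)+\eta+O(\kappa)$. Consequently
\[
\lambda_j(u)+\lambda_j(u-\kappa)=A(t_j,u)+O(\kappa)<\mu_j(u),\qquad
\frac{2\sum_u\lambda_j(u)}{\sum_u\mu_0(u)}=\frac\delta{1+\eta}+O(\kappa)>\delta_0.
\]
The first inequality says that each level holds enough persons to carry out stage $j$ on disjoint pairs. The second says that more than a fraction $\delta_0$ of the population moves.

These inequalities are strict and finite in number. They survive if we replace the numbers $\mu_0(u)$ and the non-zero $\lambda_j(u)$ by nearby positive rationals and recompute $\mu_j$ from (\ref{eq:mu}). Clearing denominators gives a finite population. Reversing the order of the stages gives a chain of $J$ rounds, each of share above $\delta_0$. Thus $\liminf\kappa^2L_Y(\delta_0)\geq T_0-\eta$. Now let $\eta\to0$ and then $T_0\to T$.

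\medskip\noindent\emph{Step 3: no chain is asymptotically longer.}
Suppose that $T_1>T$ and that, for infinitely many $M$, some chain has more than $T_1M^2$ large rounds. Since $\ell(T_1)>\frac12$, we can fix $\eta$ with
\begin{equation}\label{eq:eta}
0<\eta<v(T_1,\tfrac12).
\end{equation}
Note that $\eta<T_1$. In this step put $J=\lfloor T_1M^2\rfloor$ and $t_j=j\kappa^2$.

Number the large rounds $0,1,2,\dots$, beginning with the \emph{last}. Choose a common multiple $n$ of all the steps in the chain, so large that at least $(\delta-\kappa)n$ of the first $n$ generations move in every large round. For $0\leq j\leq J$, let $E_j\psi$ be the average of $\psi$ over the first $n$ utilities in the outcome of large round $j$.

Let $\psi$ be smooth with $0\leq\psi''\leq1$. For a transfer $\tau=(a,b,c,d)$ in the grid, convexity gives
\[
\partial\psi(\tau)\geq\psi(b-\kappa)+\psi(c+\kappa)-\psi(b)-\psi(c).
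\]
The right side is the sum of the second differences $\psi(u+\kappa)-2\psi(u)+\psi(u-\kappa)$ over the grid points $u\in[b,c]$. They are all non-negative. Keeping only those at $b$ and $c$, we get
\[
\partial\psi(\tau)\geq\kappa^2\big(\psi''(b)+\psi''(c)\big)-O(\kappa^3).
\]
The non-movers of round $j$ contribute at most $1-\delta+\kappa$ to $E_j\psi''$. Undoing the intervening rounds cannot lower the average of $\psi$. Hence
\begin{equation}\label{eq:E}
E_{j+1}\psi\geq E_j\psi+\kappa^2\big(E_j\psi''-(1-\delta)\big)-O(\kappa^3),
\end{equation}
with a constant depending only on $\sup|\psi'''|$. In particular $E_j[u^2/2]\geq\delta t_j-O(\kappa)$.

Fix a smooth function $\chi$ which vanishes on $(-\infty,0]$ and satisfies $0\leq\chi''\leq1$, with $\chi''=1$ on $[\eta,\infty)$. Put
\[
\psi_z(u)=\chi(u-z)+\chi(-u-z),\qquad V_j(z)=E_j\psi_z.
\]
For $|u|\leq\frac12$ we have $\psi_0(u)\geq(|u|-\eta)_+^2/2\geq u^2/2-\eta/2$. Therefore
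\begin{equation}\label{eq:bdry}
V_j\geq0,\qquad V_j(0)\geq\delta t_j-\eta/2-O(\kappa),\qquad V_j(\tfrac12)=0.
\end{equation}
The first three derivatives of $V_j$ are $O(1)$ on bounded intervals, and $V_j''(z)=E_j\psi_z''$. For $z\geq0$ at most one of $u-z$ and $-u-z$ is positive, so $0\leq\psi_z''\leq1$. Thus (\ref{eq:E}) gives
\[
V_{j+1}(z)\geq V_j(z)+\kappa^2\big(V_j''(z)-(1-\delta)\big)-O(\kappa^3)\qquad(z\geq0).
\]
By (\ref{eq:v}), the functions $v(t_j,\cdot)$ satisfy the same relation with equality, up to $O(\kappa^3)$, for $t_j\geq\eta$ and bounded $z$. Let $D_j=v(t_j,\cdot)-V_j$. For $t_j\geq\eta$, $j<J$ and $0\leq z\leq\ell(T_1)$, subtraction and Taylor's formula give
\begin{equation}\label{eq:D}
D_{j+1}(z)\leq D_j(z)+\kappa^2D_j''(z)+O(\kappa^3)
=\frac{D_j(z+\sqrt2\kappa)+D_j(z-\sqrt2\kappa)}2+O(\kappa^3).
\end{equation}

Let $\overline D_j$ be the maximum of $D_j$ on $[0,\ell(t_j)]$. At the first $j$ with $t_j\geq\eta$ we have $\overline D_j\leq\delta t_j\leq\eta$. For this and every later $j<J$, take $z\in[0,\ell(t_{j+1})]$. There are three cases.
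\begin{enumerate}[1)]
\item $z<\sqrt2\kappa$: By (\ref{eq:bdry}), $D_{j+1}(z)\leq D_{j+1}(0)+O(\kappa)\leq\eta/2+O(\kappa)\leq\eta$.
\item $z>\ell(t_j)-\sqrt2\kappa$: Then $z$ is within $O(\kappa)$ of $\ell(t_{j+1})$, so $D_{j+1}(z)\leq v(t_{j+1},z)=O(\kappa)\leq\eta$.
\item Otherwise both points $z\pm\sqrt2\kappa$ lie in $[0,\ell(t_j)]$, and (\ref{eq:D}) gives $D_{j+1}(z)\leq\overline D_j+O(\kappa^3)$.
\end{enumerate}
Thus $\overline D_{j+1}\leq\max\{\eta,\overline D_j+O(\kappa^3)\}$, and by induction $\overline D_J\leq\eta+O(\kappa)$. For large $M$ we have $\ell(t_J)\geq\frac12$. Since $V_J(\frac12)=0$, it follows that $v(t_J,\frac12)\leq\eta+O(\kappa)$. Letting $M\to\infty$ contradicts (\ref{eq:eta}).
\end{proof}

\begin{remark}
By Propositions \ref{P1} and \ref{P2},
\[
\lim_{M\to\infty}\frac{\sigma_{\{1,\dots,M\}}(\delta)}{\sigma(G,\delta)}=\frac{8\beta(\delta)^2}{3\delta^2}.
\]
At $\delta=\frac12$ we have $\beta\approx0.620$, and the limit is about $4.1$. On $\{1,\dots,M\}$ the function $f(u)=\frac12(u-\frac{M+1}2)^2$ is admissible, since $\partial f=(b-a)(c-a)\geq2$. It has $\osc f\leq M^2/8$. By (\ref{eq:add}) and Lemma \ref{L1}, the limit is therefore at least $4/(3\delta)$. So there is no $\delta\in(0,1)$ at which the extended Gini index is asymptotically optimal.
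\end{remark}

\section{Arbitrary finite utility domains}\label{s5}

Unequal spacing can make the optimal sensitivity far smaller. We first estimate it by a linear program. Let
\[
\Lambda(Y)=\min\{\osc f:\ f\text{ is admissible on }Y\}.
\]

\begin{lemma}\label{L2}
For every $\delta\in(0,1)$ we have $\dfrac{1-\delta}\delta\,\Lambda(Y)<L_Y(\delta)\leq\dfrac1\delta\,\Lambda(Y)$.
\end{lemma}

\begin{proof}
The second inequality is (\ref{eq:add}). The number $\Lambda=\Lambda(Y)>0$ is the minimum of $U-V$ subject to $V\leq f(u)\leq U$ for all levels $u$ and $\partial f(\tau)\geq2$ for all transfers $\tau$. This program has integer coefficients. By duality there are rational numbers $\lambda_\tau\geq0$ and rational probability vectors $\mu,\nu$ on $Y$ such that
\[
2\sum_\tau\lambda_\tau=\Lambda,\qquad
\sum_{\tau=(a,b,c,d)}\lambda_\tau(\mathbf 1_a+\mathbf 1_d-\mathbf 1_b-\mathbf 1_c)=\mu-\nu,
\]
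where $\mathbf 1_u$ is the unit vector at $u$. Let $N$ be a common denominator. Consider the stage consisting of $N\lambda_\tau$ copies of each $\tau$. It needs the population $Z=N\sum_\tau\lambda_\tau(\mathbf 1_a+\mathbf 1_d)$, which has $N\Lambda$ members. It changes the numbers of persons by $N(\nu-\mu)$.

Put $k=\lfloor(1-\delta)\Lambda/\delta\rfloor$ and start from the population $Z+kN\mu$. After $j\leq k$ such stages the population is $Z+(k-j)N\mu+jN\nu$, which still contains $Z$. So the stage can be carried out $k+1$ times. Each time a fraction $\Lambda/(\Lambda+k)\geq\delta$ of the population moves.
\end{proof}

\subsection{The worst domain}

Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$ be the Fibonacci numbers. For $M\geq4$ put $m=\lfloor M/2\rfloor$, and define a number $\Lambda_M$ and a set $Y_M$ of $M$ levels by
\[
\begin{array}{lll}
\Lambda_M=F_{m+2}-2,& Y_M=\{\pm(F_{k+2}-1):1\leq k\leq m\}&\text{if $M$ is even},\\[3pt]
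\Lambda_M=2F_{m+1}-2,& Y_M=\{0\}\cup\{\pm F_{k+1}:1\leq k\leq m\}&\text{if $M$ is odd}.
\end{array}
\]
For instance, $Y_{10}=\{\pm1,\pm2,\pm4,\pm7,\pm12\}$. Note that $\Lambda_M$ has order $\varphi^{M/2}$.

\begin{proposition}\label{P3}
Let $M\geq4$ and $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item $\max_{|Y|=M}\Lambda(Y)=\Lambda(Y_M)=\Lambda_M$.
\item We have
\[
\frac{1-\delta}\delta\,\Lambda_M<L_{Y_M}(\delta)\leq\max_{|Y|=M}L_Y(\delta)\leq\frac{1-\delta}\delta\,\Lambda_M+1+\sqrt{\frac{M(\Lambda_M+2)}\delta}.
\]
\end{enumerate}
Hence, for fixed $\delta$ and $M\to\infty$, both $\sigma_{Y_M}(\delta)$ and $\min_{|Y|=M}\sigma_Y(\delta)$ are asymptotic to $\delta/((1-\delta)\Lambda_M)$.
\end{proposition}

\begin{proof}
\emph{Weights for an arbitrary domain.}
Let $|Y|=M$. Label the levels in increasing order by $-m,\dots,m$, omitting $0$ if $M$ is even. Give the level labelled $k$ the weight
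\[
w(k)=F_{|k|+2}\quad(M\text{ even}),\qquad w(k)=2F_{|k|+1}\quad(M\text{ odd}),
\]
and put $\widetilde w(k)=|k|\,w(k)$. The integer $w(k)$ lies in $[2,\Lambda_M+2]$. It is non-decreasing in $|k|$, and strictly increasing for $|k|\geq1$. We claim that for any labels $a<b<c<d$,
\begin{equation}\label{eq:w}
\partial w\geq2\qquad\text{and}\qquad\partial\widetilde w\geq w(b)+w(c).
\end{equation}
\begin{enumerate}[1)]
\item $b\geq0$: Here $w(d)=w(d-1)+w(d-2)\geq w(c)+w(b)$ and $w(a)\geq2$. Also $\widetilde w(d)\geq(c+1)w(c)+(b+1)w(b)$ and $\widetilde w(a)\geq0$.
\item $c\leq0$: This is the mirror image of the first case.
\item $b<0<c$: Here $w(d)\geq w(c)+1$ and $\widetilde w(d)\geq\widetilde w(c)+w(c)$. The same inequalities hold with $a,b$ in place of $d,c$.
\end{enumerate}
This proves (\ref{eq:w}). In particular $f=w-2$ is admissible with values in $[0,\Lambda_M]$, so $\Lambda(Y)\leq\Lambda_M$.

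\medskip\noindent\emph{These weights are optimal on $Y_M$.}
Let $u_1<\dots<u_m$ be the positive elements of $Y_M$, and let $H$ be admissible on $Y_M$. Averaging $H$ with its reflection preserves admissibility and does not increase the oscillation, so we may assume that $H$ is even. We may also add a constant to $H$. Write $H_k=H(u_k)$.

If $M$ is even, normalize so that $H_1=2$. The transfer $(-2,-1,1,2)$ gives $H_2\geq3$. Since $u_{k+2}-1=u_k+u_{k+1}$, the quadruple $(-1,u_k,u_{k+1},u_{k+2})$ is a transfer. It gives $H_{k+2}\geq H_{k+1}+H_k$. Hence $H_m\geq F_{m+2}$.

If $M$ is odd, normalize so that $H(0)=2$. The transfer $(-1,0,1,2)$ gives $H_2\geq4$. If $m\geq3$, adding the inequalities for $(0,1,2,3)$ and $(-1,0,2,3)$ gives $H_3\geq H_2+2\geq6$. The transfers $(0,u_k,u_{k+1},u_{k+2})$ give $H_{k+2}\geq H_{k+1}+H_k$. Hence $H_m\geq2F_{m+1}$.

In both cases $\osc H\geq H_m-2\geq\Lambda_M$. This proves (a), and Lemma \ref{L2} gives the first inequality in (b).

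\medskip\noindent\emph{The last inequality in (b).}
Take a chain over any $Y$ with $|Y|=M$, and number its large rounds $1,\dots,L$ in their natural order. Let $0<\delta'<\delta$. Choose a common multiple $n$ of the steps such that at least $\delta'n$ of the first $n$ generations move in every large round. Only these $n$ generations are counted below. In the outcome of large round $j$, let $\Phi_j$ be the average of $f=w-2$, and let $nP_j$ be the sum of $w$ over the movers of that round.

No round raises the average of $f$, and each of the $L-j$ later large rounds lowers it by at least $\delta'$. Since $0\leq f\leq\Lambda_M$ and $f\leq w$, we obtain
\[
(L-j)\delta'\leq\Phi_j\leq(1-\delta')\Lambda_M+P_j.
\]
With $D=L-1-(1-\delta')\Lambda_M/\delta'$, this gives $P_j\geq\delta'(D-j+1)$.

On the other hand, the average of $\widetilde w$ lies in $[0,m(\Lambda_M+2)]$. By (\ref{eq:w}) it never rises, and it falls by at least $P_j$ in large round $j$. If $D>0$, summing over $1\leq j\leq\lceil D\rceil$ therefore gives
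\[
\frac{\delta'D^2}2\leq\sum_{j=1}^{\lceil D\rceil}P_j\leq m(\Lambda_M+2).
\]
So in every case $D\leq\sqrt{M(\Lambda_M+2)/\delta'}$, and we let $\delta'\to\delta$. The final assertion of the proposition follows from Lemma \ref{L1}, because $M/\Lambda_M\to0$.
\end{proof}

\subsection{A single step}

The chains behind Proposition \ref{P3} use blocks whose length grows with $M$. The next result shows that this is unavoidable.

\begin{proposition}\label{P4}
Fix $h\geq2$ and $0<\delta\leq2\lfloor h/2\rfloor/h$, and let $\gamma=\lfloor h/2\rfloor-\lceil\delta h/2\rceil+1$. Then, as $M\to\infty$,
\[
\min_{|Y|=M}\sigma^h_Y(\delta)=\Theta(M^{-\gamma}),
\]
with constants depending only on $h$ and $\delta$.
\end{proposition}

\begin{proof}
Put $q=\lfloor h/2\rfloor$, $p=\lceil\delta h/2\rceil$ and $\theta=\delta h/2-p+1>0$, so that $\gamma=q-p+1\geq1$. We read $\binom nj$ as $0$ when $n<j$. By Lemma \ref{L1} it suffices to prove that
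\[
\binom{\lfloor M/2\rfloor-q-1}{\gamma}\leq\max_{|Y|=M}L_Y^h(\delta)\leq\frac\gamma\theta M^\gamma.
\]
Call a block \emph{busy} in a round if at least $p$ transfers take place in it.

\medskip\noindent\emph{Upper bound.}
Replace the levels by their ranks $1,\dots,M$. For a given block, let $z_1\leq\dots\leq z_h$ be its sorted ranks. Put $s_i=z_{h+1-i}-z_i\in\{0,\dots,M-1\}$ for $i\leq q$.

Suppose that a round makes $k\geq1$ transfers in the block. Let $a$ and $d$ be the lowest and highest initial ranks of its movers. All these movers end strictly between $a$ and $d$. Let the block have $i_0-1$ non-movers of rank at most $a$, and $i_1-1$ non-movers of rank at least $d$. Then $z_i$ is unchanged for $i<i_0$, and $z_{i_0}$ rises. Likewise $z_{h+1-i}$ is unchanged for $i<i_1$, and $z_{h+1-i_1}$ falls. So the first entry of $(s_1,\dots,s_q)$ to change has index $\min\{i_0,i_1\}$, and it falls. There are $h-2k$ non-movers, so this index is at most $q-k+1$.

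It follows that $(s_1,\dots,s_\gamma)$ never rises in the lexicographic order, and falls whenever the block is busy. Along a chain, each block is therefore busy at most $M^\gamma$ times.

In a large round, the average number of transfers per block is at least $\delta h/2=p-1+\theta$ in the limit. A busy block has at most $q=p-1+\gamma$ transfers, and any other block has at most $p-1$. Hence the busy blocks have lower density at least $\theta/\gamma$. Summing over the large rounds gives $(\theta/\gamma)L^h_Y(\delta)\leq M^\gamma$.

\medskip\noindent\emph{Lower bound.}
Let $m=\lfloor M/2\rfloor$, and let $Y$ contain $Y_{2m}=\{\pm u_1,\dots,\pm u_m\}$. A \emph{couple at height $k$} consists of two persons with utilities $-u_k$ and $u_k$. We use two operations.
\begin{itemize}
\item \emph{Lowering} takes a couple from height $k\geq2$ to height $k-1$ by one transfer.
\item \emph{Splitting} turns couples at heights $1$ and $k\geq3$ into couples at heights $k-2$ and $k-1$. It uses the transfer $(-u_1,u_{k-2},u_{k-1},u_k)$ and its mirror image.
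\end{itemize}
Start with one couple at height $k$ and $p+j-2$ couples at height $1$, where $j\geq1$. Among the processes which end with all these couples at height $1$, let $R_j(k)$ be the greatest number of stages having at least $p$ transfers. We claim that
\begin{equation}\label{eq:R}
R_j(k)\geq\binom{k-p-j}j.
\end{equation}
There is nothing to prove unless $k\geq p+2j$.

For $j=1$, split the highest couple $p-1$ times in succession. This gives $p$ couples, all at height at least $k-p$. Lower them simultaneously $k-p-1$ times, and then finish by lowering single couples. This proves (\ref{eq:R}) for $j=1$.

For $j\geq2$, split once. This leaves couples at heights $k-1$ and $k-2$, and $p+j-3$ couples at height $1$. Leave the highest couple alone and run the process for $R_{j-1}(k-2)$. Now $p+j-2$ couples are at height $1$, and we can run the process for $R_j(k-1)$. Thus
\[
R_j(k)\geq R_{j-1}(k-2)+R_j(k-1),
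\]
and (\ref{eq:R}) follows from Pascal's rule by induction on $k$.

Take $j=\gamma$ and $k=m$. The process uses $p+\gamma-1=q$ couples. These fill a block of length $h$, with one idle person added if $h$ is odd. A stage with at least $p$ transfers gives a round of share at least $2p/h\geq\delta$. Hence $L_Y^h(\delta)\geq\binom{m-q-1}\gamma$.
\end{proof}

\section{Conclusions}\label{s6}

We have determined how strongly a bounded anonymous index can respond to fixed-step Pigou-Dalton transfers involving a given share $\delta\in(0,1)$ of the generations, when the number $M$ of utility levels is large. On equally spaced levels the extended Gini index has the best possible order $M^{-2}$, and it misses the optimal constant by the factor $8\beta(\delta)^2/(3\delta^2)$. On the Fibonacci domains the axioms can still be represented, but every bounded representation has exponentially small sensitivity. Prescribing a single step restores a polynomial guarantee.

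Two questions remain open. The nearly optimal indices of Lemma \ref{L1} are defined through longest chains, and we do not know a closed formula which attains the constant $16\beta(\delta)^2$. We also do not know the leading constant in Proposition \ref{P4}.

\setlength{\bibsep}{0pt}
\end{document}
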